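# Exact Robustness Limits of Sparse Signal Recovery Using ℓ1-Loss and Nonconvex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Combining the $\ell_1$-loss with an $\ell_q$-penalty, $0<q<1$, is meant to reduce the bias of convex sparse recovery without giving up robustness to impulsive noise. This work determines when robustness is kept by the global minimizers, for Gaussian measurements and symmetric $\alpha$-stable noise. Let $\theta=2(1-q)/(2-q)$. If $\alpha\ge\theta$, a $K$-sparse signal of length $n$ is recovered from $m$ measurements at the usual rate $\sqrt{K\log n/m}$. If $\theta/2<\alpha<\theta$, consistent recovery requires $m\gg(K\log(n/m))^{\alpha/(2\alpha-\theta)}$, even with oracle tuning, and this number suffices. If $\alpha\le\theta/2$, no number $m\le n/2$ suffices. For $\alpha<\theta$ and $n/m\to\infty$, we also obtain the best regularization parameter and the worst-case error with their exact constants. The proof rests on a sharp formula for the $\ell_q$-cost of reproducing outliers with the columns of a Gaussian matrix.

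## I. Introduction

In compressive sensing, a $K$-sparse vector $x^o\in\mathbb R^n$ is estimated from $m<n$ measurements
$$y=Ax^o+e. \tag{1}$$
When the noise $e$ is impulsive, a common estimator is the $\ell_1$-regularized least-absolute ($\ell_1$-LA) formulation
$$\min_x\Big\{\frac1\mu\|Ax-y\|_1+\|x\|_1\Big\}. \tag{2}$$
For Gaussian $A$, its error is $O(\sqrt{K\log n/m})$ whenever the noise has median zero and a regular positive density there. No moment condition is needed [2], [3].

The $\ell_1$-penalty shrinks large entries, and in the noiseless case an $\ell_q$-penalty with $q<1$ needs fewer measurements [4], [5]. Wen *et al.* [1] therefore combined the $\ell_1$-loss with a nonconvex penalty. Their main example is the $\ell_q$-LA formulation
$$\min_x\Big\{\frac1\mu\sum_{i=1}^m\ell\big((Ax-y)_i\big)+\|x\|_q^q\Big\},\qquad \ell(t)=\sqrt{t^2+\varepsilon^2}, \tag{3}$$
where $\varepsilon=0$ gives the $\ell_1$-loss and $\varepsilon>0$ gives the smoothed loss used by their algorithm. They anticipated that (3) would be as robust as (2). Their experiments, which include symmetric $\alpha$-stable (S$\alpha$S) noise with $\alpha=1$, agree with this.

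We ask for which $\alpha$ and $q$ the expectation is correct, and what is lost otherwise. Leaving an outlier of size $M$ in the residual costs an amount proportional to $M$, while building it into the estimate costs an amount proportional to $M^q$. A sufficiently large outlier therefore corrupts the global minimizer. It is not clear whether more measurements repair this, since they also bring larger outliers.

To our knowledge, earlier work does not settle the question. Analyses of nonconvex robust regression treat an oracle local minimizer [6], stationary points under a side constraint on $\|x\|_1$ [7], or the output of a particular algorithm [8], [9]. Global $\ell_q$-minimizers have been studied with noise controlled in $\ell_2$ [10] and, by the replica method, with quadratic loss and finite noise variance [11]. The closest phenomenon we know is the dependence of nonparametric least-squares rates on the number of noise moments [12]. There the loss is sensitive to the tails. Here the loss is Lipschitz, and the sensitivity comes from the penalty.

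### A. Contributions

First, we find two critical tail indices, $\theta$ and $\theta/2$, where
$$\theta=\frac{2(1-q)}{2-q}.$$
The formulation (3) keeps the rate of (2) if and only if $\alpha\ge\theta$. Below $\theta$, we prove matching upper and lower bounds in which the sample size $m$ is replaced by $m^{2-\theta/\alpha}$.

Second, for $\alpha<\theta$ and $n/m\to\infty$, we determine the worst-case error up to a factor $1+o_P(1)$. It stays random in the limit, and we give its limit law in the consistent regime.

The main tool is Lemma 3, which gives the cost of fitting a spiky vector. The order of its upper bound is the quotient property of Saab and Yılmaz [10]. We need the exact constant, together with a lower bound that is uniform over all spiky vectors.

### B. Outline and Notations

Section II gives the model and a scalar thresholding level. Section III computes the cost of fitting the noise. Section IV contains the error analysis, Section V gives examples, and Section VI concludes. Proofs are in the appendices.

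*Notations:* For $v\in\mathbb R^m$, $\|v\|_{(p)}=(m^{-1}\sum_i|v_i|^p)^{1/p}$. The columns of $A$ are $A_j$. "W.h.p." means with probability tending to one. We write $X\asymp_P Y$ if $X/Y$ and $Y/X$ are bounded in probability, and $\Rightarrow$ denotes convergence in law. Constants $c,C>0$ may change between lines and do not depend on $m,n,K$. A signal is *flat* if it has exactly $K$ nonzero entries, all positive and equal.

## II. Model and Thresholding Level

Fix $q\in(0,1)$, $\varepsilon\ge0$, $\alpha\in(0,2]$ and $\gamma>0$. The entries of $A$ are independent $\mathcal N(0,1)$ variables. The entries of $e$ are independent of each other and of $A$, with characteristic function $\exp(-\gamma^\alpha|\omega|^\alpha)$. Throughout,
$$m\to\infty,\qquad n\ge2m,\qquad K\ge1,\qquad K\log n=o(m).$$
Put
$$L=\log\frac nm,\quad k=\frac m{2L},\quad \kappa=\frac{\log n}m,\quad \nu=\sqrt{K\kappa},\quad \lambda=\frac\mu m.$$

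A *minimizer* $\hat x$ always means a global minimizer of (3). We consider two worst-case errors over $K$-sparse signals:
$$\underline{\mathcal E}=\sup_{x^o}\,\inf_{\mu>0}\,\min_{\hat x}\|\hat x-x^o\|_2,\qquad 
\overline{\mathcal E}=\inf_{\mu>0}\,\sup_{x^o}\,\max_{\hat x}\|\hat x-x^o\|_2 .$$
The first allows $\mu$ to be tuned on the true error, as in the experiments of [1]. The second uses one $\mu$ for all signals. Clearly $\underline{\mathcal E}\le\overline{\mathcal E}$.

The error $h=\hat x-x^o$ minimizes $D(h)+\lambda\|x^o+h\|_q^q$, where
$$D(h)=\frac1m\sum_i\big[\ell(e_i-(Ah)_i)-\ell(e_i)\big].$$
For fixed $h$, the mean of $D(h)$ is $\Phi(\|h\|_2)$, where $\Phi(\sigma)=E[\ell(e_1+\sigma G)-\ell(e_1)]$ and $G\sim\mathcal N(0,1)$ is independent of $e_1$. Define
$$\Lambda(\sigma)=\max_{0<t\le\sigma}\frac{\Phi(\sigma)-\Phi(\sigma-t)}{t^q},\qquad \tau=\Lambda^{-1}. \tag{4}$$
Thus $\tau(u)$ is the largest $\sigma$ for which $t=0$ minimizes $\Phi(|\sigma-t|)+u|t|^q$. It is the threshold of the $\ell_q$ proximity operator when $\Phi$ replaces the quadratic.

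Let $f_0$ be the noise density at zero if $\varepsilon=0$, and $f_0=\frac12E\ell''(e_1)$ if $\varepsilon>0$. Set
$$C_q=\frac{2\,\theta^{q-1}}{q(2-\theta)},\qquad\text{so that}\qquad \max_{s>0}\frac{2s-s^2}{s^q}=\frac2{qC_q}. \tag{5}$$
The maximum is attained at $s=\theta$.

**Lemma 1.**

(i) $\Phi$ is increasing and convex, $\Phi(\sqrt{\cdot}\,)$ is concave, and $c\min\{\sigma^2,\sigma\}\le\Phi(\sigma)\le\min\{f_0\sigma^2,\sigma\}$.

(ii) $\Phi(\sigma)\le\sigma^q\Lambda(\sigma)\le2\Phi(\sigma)$, and the maximum in (4) is attained at some $t\ge2^{-1/(1-q)}\sigma$.

(iii) $\tau$ is well defined and increasing, and $\tau(au)\le a^{1/(1-q)}\tau(u)$ for $a\ge1$. Moreover,
$$\tau(u)\asymp\max\{u^{1/(2-q)},u^{1/(1-q)}\},\qquad \tau(u)\sim\Big(\frac{qC_q\,u}{2f_0}\Big)^{1/(2-q)}\ \text{ as }u\to0 .$$

## III. Cost of Fitting the Noise

Removing a part $w$ of the noise lowers the loss by about $\|w\|_1$. For spiky $w$, the penalty paid will be proportional to $\|w\|_2^q$. The relevant size of the noise is therefore
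$$\Xi(e)=\sup_{w\ne0,\ |w_i|\le|e_i|}\frac{\|w\|_1}{\|w\|_2^q},\qquad \Omega=m^{q/2-1}\,\Xi(e).$$
Here $\Omega$ is the same supremum in the normalized norms. Let $w^*$ be a maximizer with the signs of $e$.

For $\alpha<2$, we have $\Pr(|e_1|>t)\sim(b/t)^\alpha$, where $b=\gamma[\frac2\pi\Gamma(\alpha)\sin\frac{\pi\alpha}2]^{1/\alpha}$ [15]. Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put $\Xi_\infty=\Xi\big((T_j^{-1/\alpha})_{j\ge1}\big)$.

**Lemma 2.** If $\alpha\ge\theta$, then $\Omega=O_P(1)$. If $\alpha<\theta$, then $0<\Xi_\infty<\infty$ almost surely, and
$$\frac{\Xi(e)}{(bm^{1/\alpha})^{1-q}}\Rightarrow\Xi_\infty,\qquad \Omega\asymp_P m^{(1-q)(1/\alpha-1/\theta)},\qquad \frac{m^{1/\alpha-1/2}}{\|w^*\|_{(2)}}=O_P(1).$$

**Lemma 3.** There are constants $c_-,c_+,\delta_0>0$, depending only on $q$, with the following properties.

(i) W.h.p., every $h$ with $\|Ah\|_{(1)}\le\delta_0\|Ah\|_{(2)}$ satisfies
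$$\|h\|_q^q\ge c_-k^{1-q/2}\|Ah\|_{(2)}^q .$$

(ii) If $v$ is independent of $A$, then w.h.p. there is an $h$ with $Ah=v$ and
$$\|h\|_q^q\le c_+k^{1-q/2}\|v\|_{(2)}^q .$$

If $n/m\to\infty$, any $0<c_-<C_q<c_+$ may be used, with $\delta_0$ depending on $c_-$.

The sharp upper bound adapts the greedy encoder for sparse regression codes [13]. The sharp lower bound imposes an entropy constraint on every initial segment of the sorted coefficients, an idea familiar from the generalized random energy model [14].

## IV. Error Analysis

Four further lemmas lead to the main result. In them, $\delta\in(0,1)$ is fixed and $c_\pm$ are as in Lemma 3.

**Lemma 4.** W.h.p., $|D(h)-\Phi(\|h\|_2)|\le C\sqrt\kappa\,\|h\|_1$ for all $h\in\mathbb R^n$.

**Lemma 5.** There is a constant $C$ such that the following holds w.h.p. For every $K$-sparse $x^o$ and every
$$\lambda\ge(1+\delta)\frac{\Omega}{c_-k^{1-q/2}}+C\kappa^{1-q/2},$$
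all minimizers satisfy $\|\hat x-x^o\|_2\le\max\{C\nu,\ \tau((1+\delta)\lambda K^{1-q/2})\}$.

Lemma 5 gives the upper bound. The next two lemmas show that a small $\lambda$ fits the outliers and a large $\lambda$ erases the signal.

**Lemma 6.** Let $\alpha<\theta$, and let $R=o(m^{1/\alpha-1})$ be deterministic. The following holds w.h.p. For every $K$-sparse $x^o$ with $\|x^o\|_2\le R$ and every
$$\lambda\le(1-\delta)\frac{\Omega}{c_+k^{1-q/2}},$$
all minimizers satisfy $\|\hat x-x^o\|_2>R$.

**Lemma 7.** There is a constant $C$ such that the following holds w.h.p. For every flat $x^o$ with $\sigma_0=\|x^o\|_2\ge C\nu$, and every $\lambda$ with $\lambda K^{1-q/2}\ge(1+\delta)\Lambda(\sigma_0)$, all minimizers satisfy $\|\hat x-x^o\|_2\ge(1-\delta)\sigma_0$.

**Theorem 1.** Let $\mathcal E$ be either $\underline{\mathcal E}$ or $\overline{\mathcal E}$, and put
$$\zeta=\frac{K\log(n/m)}{m^{2-\theta/\alpha}} .$$

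(i) If $\alpha\ge\theta$, then $\mathcal E=O_P\big(\sqrt{K\log n/m}\big)$.

(ii) If $\alpha<\theta$, then
$$\mathcal E\asymp_P\max\{\zeta^{1/2},\zeta^{1/\theta}\}.$$
If also $\zeta\to\infty$, then for a flat signal of unit norm, every minimizer for every $\mu$ has error at least $1-o_P(1)$.

(iii) If $\alpha<\theta$ and $n/m\to\infty$, then
$$\mathcal E=(1+o_P(1))\;\tau\!\left(\frac{\Xi(e)}{C_q}\Big(\frac{2K\log(n/m)}{m^2}\Big)^{1-q/2}\right). \tag{6}$$
If also $\zeta\to0$, then
$$\frac{\mathcal E^2}{\zeta}\ \Rightarrow\ 2\,b^\theta\Big(\frac{q\,\Xi_\infty}{2f_0}\Big)^{2/(2-q)}. \tag{7}$$

In the setting of (iii), the lemmas also locate the best regularization parameter:
$$\mu_c=C_q^{-1}\,m^{q-1}(2L)^{1-q/2}\,\Xi(e).$$
For $\mu\le(1-\delta)\mu_c$, the error diverges for all signals of bounded norm. For $\mu=(1+\delta)\mu_c$, the worst-case error is optimal up to a factor that tends to one as $\delta\to0$. Thus the best tuning lies at the edge of breakdown.

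## V. Examples

### A. Number of Measurements

Theorem 1 gives three regimes.

- For $\alpha\ge\theta$, the condition $m\gg K\log n$ suffices for $\mathcal E\to0$ in probability.
- For $\theta/2<\alpha<\theta$, this convergence holds if and only if $m\gg(K\log(n/m))^{\alpha/(2\alpha-\theta)}$.
- For $\alpha\le\theta/2$, it fails even when $K=1$. For $\alpha<\theta/2$, the worst-case error diverges as $m$ grows.

The table lists the resulting power of $K$, ignoring logarithms, for the three values of $q$ tested in [1].

| $q$ | $\theta$ | $\alpha=1$ | $\alpha=0.5$ | $\alpha=0.4$ |
|---|---|---|---|---|
| 0.2 | 8/9 | $K$ | $K^{9/2}$ | inconsistent |
| 0.5 | 2/3 | $K$ | $K^{3/2}$ | $K^3$ |
| 0.7 | 6/13 | $K$ | $K$ | $K^{13/11}$ |

The Cauchy noise used in [1] is the heaviest stable noise that is safe for every $q\in(0,1)$. For $\alpha<1$, the rate of $\ell_1$-LA is kept exactly when
$$q\ge\frac{2(1-\alpha)}{2-\alpha}.$$

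### B. Bounded Penalties

The hard-thresholding, SCAD and minimax concave penalties in [1] vanish at zero and are bounded by some $p_\infty$ in each coordinate. Comparison with an $m$-sparse solution of $Ax=y$ shows that every global minimizer for such a penalty satisfies
$$\|A(\hat x-x^o)\|_{(1)}\ge\|e\|_{(1)}-\varepsilon-\mu p_\infty .$$
For $\alpha<1$, we have $\|e\|_{(1)}\asymp_P m^{1/\alpha-1}$. The prediction error therefore diverges whenever $\mu p_\infty=o(m^{1/\alpha-1})$. This agrees with the limit $\theta\to1$ as $q\to0$. We do not determine the exact error for these penalties.

## VI. Conclusion

Replacing the $\ell_1$-penalty by an $\ell_q$-penalty preserves the robustness of the $\ell_1$-loss exactly down to the tail index $2(1-q)/(2-q)$. Below that index, polynomially more measurements are needed, and at half of it consistency is lost. Smoothing the loss changes neither index. These results concern global minimizers and independent Gaussian measurements. A local method started from the $\ell_1$-LA solution, as in [1], may behave better because it does not reach the global minimum.

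## Appendix A. Proof of Lemma 1

Let $U$ have density $\frac12(1+t^2)^{-3/2}$ and be independent of $e_1$ and $G$. Then $\ell(t)=E|t+\varepsilon U|$. Both $e_1$ and $U$ are scale mixtures of centered Gaussians. Hence the bounded continuous density $f$ of $e_1+\varepsilon U$ is even and decreasing on $[0,\infty)$, and $f(0)=f_0$. Gaussian integration by parts gives
$$\Phi'(\sigma)=2\sigma\,Ef(\sigma G).$$
Thus $\Phi'(\sigma)/\sigma$ is positive and nonincreasing, with limit $2f_0$ at zero. Also, $\Phi$ is convex and 1-Lipschitz because $\ell$ is. This proves (i), and it gives $\sigma\Phi'(\sigma)\le2\Phi(\sigma)$.

The ratio in (4) equals $\Phi(\sigma)/\sigma^q$ at $t=\sigma$. In general it is at most
$$t^{1-q}\Phi'(\sigma)\le2(t/\sigma)^{1-q}\,\Phi(\sigma)/\sigma^q .$$
This proves (ii).

Finally,
$$\Lambda(\sigma)=\sigma^{1-q}\max_{0<s\le1}s^{-q}\int_{1-s}^1\Phi'(\sigma v)\,dv .$$
So $\Lambda(\sigma)/\sigma^{1-q}$ is nondecreasing and $\Lambda(\sigma)/\sigma^{2-q}$ is nonincreasing. Hence $\Lambda$ is a continuous increasing bijection of $(0,\infty)$, and the bound on $\tau(au)$ follows. The order of $\tau$ follows from (i) and (ii). As $\sigma\to0$, the integral is $(1+o(1))f_0\sigma(2s-s^2)$ uniformly in $s$. Then (5) gives the last claim. ∎

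## Appendix B. Proof of Lemma 2

Let $\beta=\min\{\alpha,\theta\}<1$, and let $F(t)$ be the fraction of indices with $|e_i|>t$. Daniels' theorem [16] states that $\sup_tF(t)/\Pr(|e_1|>t)$ exceeds $a\ge1$ with probability $1/a$. Therefore $F(t)\le Wt^{-\beta}$ for all $t>0$, with $W=O_P(1)$.

Suppose that $|w_i|\le|e_i|$ for all $i$, and put $r=\|w\|_{(2)}$. Split the indices according to whether $|e_i|\le t$, and take $t=r^{2/(2-\beta)}$. This gives
$$\|w\|_{(1)}\le\int_0^tF(s)\,ds+r\sqrt{F(t)}\le\Big(\frac W{1-\beta}+\sqrt W\Big)r^{p},\qquad p=\frac{2(1-\beta)}{2-\beta}. \tag{8}$$
If $\beta=\theta$, then $p=q$, so $\Omega=O_P(1)$.

Now let $\alpha<\theta$. Hölder's inequality gives
$$\|w\|_1\le\Big(\sum_i|w_i|^\theta\Big)^{1-q/2}\|w\|_2^q,\qquad \|w\|_1\le\big(\|w\|_q^q\big)^{1/(2-q)}\|w\|_2^\theta. \tag{9}$$
The functional $\Xi$ is monotone, homogeneous of degree $1-q$, and subadditive over disjoint supports. So for a decreasing nonnegative sequence $a$,
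$$0\le\Xi(a)-\Xi(a_1,\dots,a_J)\le\Big(\sum_{j>J}a_j^\theta\Big)^{1-q/2}. \tag{10}$$

Take $a_j$ to be the $j$th largest of the numbers $|e_i|/(bm^{1/\alpha})$. The bound on $F$ gives $a_j\le O_P(1)j^{-1/\alpha}$ uniformly in $j$. The sequence $T_j^{-1/\alpha}$ obeys such a bound by the law of large numbers. Since $\theta/\alpha>1$, the right side of (10) tends to zero in probability as $J\to\infty$, uniformly in $m$, and $\Xi_\infty$ is finite.

For fixed $J$, we have $(a_j)_{j\le J}\Rightarrow(T_j^{-1/\alpha})_{j\le J}$ [17], and $\Xi$ is continuous on $\mathbb R^J$. This proves the limit law, and with it the order of $\Omega$.

That order can be written as $\Omega\asymp_P(m^{1/\alpha-1/2})^{p-q}$, where $p>q$. By (8), $\Omega\le O_P(1)\|w^*\|_{(2)}^{p-q}$, which gives the last claim. ∎

## Appendix C. Proof of Lemma 3

Since $\log n=o(m)$, we have $k\to\infty$ and $\max_j\|A_j\|_{(2)}=1+o_P(1)$. Let $s=\lfloor ck\rfloor$ with $c$ a small absolute constant, so that $\log\binom ns+s$ is a small multiple of $m$. Gaussian concentration and the usual net argument show that w.h.p.
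$$\tfrac12\|z\|_2\le\|Az\|_{(1)}\le\|Az\|_{(2)}\le2\|z\|_2\quad\text{for all $s$-sparse }z. \tag{11}$$

*Step 1: Part (i) with some constant.* Split $h$ into blocks $h^0,h^1,\dots$ of size $s$, in decreasing order of magnitude. Then $\sum_{j\ge1}\|h^j\|_2\le s^{1/2-1/q}\|h\|_q$. By (11),
$$\|h^0\|_2\le2\|Ah\|_{(1)}+4\sum_{j\ge1}\|h^j\|_2,$$
and hence
$$\|Ah\|_{(2)}\le4\|Ah\|_{(1)}+10\,s^{1/2-1/q}\|h\|_q .$$
This gives (i) with $\delta_0=1/8$.

*Step 2: Part (ii) with some constant, for all $v$ at once.* We use the $\ell_1$-quotient property of Gaussian matrices [18, Ch. 11]. It states that for $n\ge2m$, w.h.p. every $v$ can be written as $Az$ with $\|z\|_1\le C\sqrt k\,\|v\|_{(2)}$.

Following Maurey's empirical method, let $z'$ be the average of $s'=\lceil C'k\rceil$ independent one-sparse vectors. Each equals $\|z\|_1\operatorname{sign}(z_j)$ in a coordinate $j$ drawn with probability $|z_j|/\|z\|_1$. Then $E\|Az'-v\|_{(2)}^2\le4\|z\|_1^2/s'$. For large $C'$, some realization therefore satisfies
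$$\|Az'-v\|_{(2)}\le\tfrac12\|v\|_{(2)},\qquad \|z'\|_q^q\le(s')^{1-q}\|z\|_1^q\le Ck^{1-q/2}\|v\|_{(2)}^q .$$
Repeating this on the residual and summing the geometric series proves (ii).

For the remaining steps, assume $n/m\to\infty$. Then $L\to\infty$ and $k=o(m)$.

*Step 3: Part (ii) with any $c_+>C_q$.* Let $\|v\|_{(2)}=1$. Fix $T>0$, and form $J=\lceil Tk\rceil$ disjoint groups of $\lfloor n/J\rfloor$ columns. Start from $r_0=v$. In group $j$, choose the column $A_{i_j}$ that maximizes $\langle A_i,r_{j-1}\rangle/\|r_{j-1}\|_2$, and call the maximum $Z_j$. Set
$$r_j=r_{j-1}-\theta k^{-1/2}\|r_{j-1}\|_{(2)}A_{i_j}.$$
Then
$$\|r_j\|_{(2)}^2=\Big(1-\frac{Y_j}k\Big)\|r_{j-1}\|_{(2)}^2,\qquad Y_j=\frac{2\theta Z_j}{\sqrt{2L}}-\theta^2\|A_{i_j}\|_{(2)}^2 .$$

The $Y_j$ are identically distributed. The variable $Z_j$ is the maximum of $\exp((1+o(1))L)$ independent standard Gaussians, and $\|A_{i_j}\|_2^2-Z_j^2$ has the $\chi^2_{m-1}$ law. Hence $E|Y_j-\theta(2-\theta)|\to0$. It follows that, uniformly in $j\le J$,
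$$\|r_j\|_{(2)}^2\le\exp\big(-\theta(2-\theta)j/k+o_P(1)\big).$$
The sum of the $q$th powers of the coefficients used is thus at most
$$(1+o_P(1))\,\theta^qk^{-q/2}\,\frac{2k}{q\theta(2-\theta)}=(1+o_P(1))\,C_qk^{1-q/2}.$$
By Step 2, $r_J$ can be represented exactly at an additional cost of at most $C\exp(-q\theta(2-\theta)T/2)\,k^{1-q/2}$. Taking $T$ large completes this step.

*Step 4: A deterministic inequality.* Let $r,g$ be linearly independent vectors in a Euclidean space, with angle $\varphi$, and put $B=-\log\sin^2\varphi$. We claim that
$$C_q\big(\|r\|^q-\|r-g\|^q\big)\le\|g\|^qB^{1-q/2}. \tag{12}$$
We may assume $\|r\|=1$ and $\|r-g\|<1$. Then $a=\cos\varphi>0$ and $\|g\|=at$ with $0<t<2$. Also $\|r-g\|^2=1-a^2z$, where $z=2t-t^2\in(0,1]$. Monotonicity of the integrand and Hölder's inequality give
$$\frac2q\big(1-\|r-g\|^q\big)=\int_0^{a^2z}(1-x)^{q/2-1}dx\le z\int_0^{a^2}(1-x)^{q/2-1}dx\le z\,a^qB^{1-q/2}.$$
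By (5), $qC_qz/2\le t^q$, and (12) follows.

*Step 5: Part (i) with any $c_-<C_q$.* Fix a small $\eta>0$. It suffices to consider $h$ with
$$\|Ah\|_{(2)}=1,\qquad \|Ah\|_{(1)}\le\delta_0,\qquad \|h\|_q^q\le C_qk^{1-q/2}.$$

We first discretize $Ah$. At most $\delta_0m$ of its entries exceed one in magnitude, and the remaining entries have $\|\cdot\|_{(2)}$-norm at most $\sqrt{\delta_0}$. Take a $\sqrt{\delta_0}$-net of the $\delta_0m$-sparse vectors in the unit ball of $\|\cdot\|_{(2)}$. For $\delta_0$ small enough, this gives a deterministic set $\mathcal V$ of at most $\exp(\eta^2m/8)$ nonzero vectors, one of which satisfies $\|v-Ah\|_{(2)}\le\eta$.

Next, round the entries of $h$ toward zero to multiples of $\eta/\sqrt k$, obtaining $\tilde h$. The difference $d=h-\tilde h$ has $\|d\|_\infty\le\eta/\sqrt k$ and $\|d\|_1\le C_q\eta^{1-q}\sqrt k$. Splitting $d$ into blocks and using (11), we get
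$$\|Ad\|_{(2)}\le2\big(\sqrt s\,\|d\|_\infty+\|d\|_1/\sqrt s\big)\le C\eta^{1-q},$$
where $C$ depends only on $q$.

The vector $\tilde h$ belongs to
$$\mathcal H=\{\eta z/\sqrt k:\ z\in\mathbb Z^n,\ \|z\|_q^q\le Tk\},\qquad T=C_q\eta^{-q}.$$
The number of elements of $\mathcal H$ with exactly $j\le Tk$ nonzero entries is at most
$$\binom nj\exp(Tk)\Big(\sum_{z\in\mathbb Z}\exp(-|z|^q)\Big)^j\le\exp(jL+o(m)). \tag{13}$$

For a pair $(v,\tilde h)\in\mathcal V\times\mathcal H$, list the support $i_1,\dots,i_J$ of $\tilde h$ by decreasing magnitude, breaking ties by index. Put
$$r_0=v,\qquad r_j=r_{j-1}-\tilde h_{i_j}A_{i_j},\qquad B_j=-\log\sin^2\angle(r_{j-1},A_{i_j}).$$
For a fixed pair, $A_{i_j}$ is independent of the earlier columns. So the variables $\exp(-B_j)$ are independent with law $\mathrm{Beta}(\frac{m-1}2,\frac12)$. In particular, $E\exp(\vartheta mB_j/2)\to(1-\vartheta)^{-1/2}$ for fixed $\vartheta\in(0,1)$.

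Choose $\vartheta$ with $\vartheta(1+\eta)=1+\eta/2$, and let $j_0=\lceil\eta k\rceil$. By Markov's inequality, the bound
$$k\sum_{i\le j}B_i\le(1+\eta)\max\{j,j_0\} \tag{14}$$
fails at $j=J$ with probability at most $\exp(-(1+\eta/2)L\max\{J,j_0\}+o(m))$. We have $Lj_0\ge\eta m/2$. So by (13), the sum of these probabilities over all pairs is at most $\exp(-\eta^2m/8+o(m))$. Every initial segment of a vector in $\mathcal H$ is again in $\mathcal H$. Hence w.h.p. (14) holds for all pairs and all $j\le J$.

Return to the pair built from $h$. Since $\|r_j\|_{(2)}\ge\exp(-B_j/2)\|r_{j-1}\|_{(2)}$, (14) gives $\|r_j\|_{(2)}\ge1-2\eta$ for $j\le j_0$. On the other hand, $\|r_J\|_{(2)}\le C\eta^{1-q}$. Thus $J>j_0$ for small $\eta$.

Apply (12) to each step $j>j_0$, and use $(kB)^{1-q/2}\le\frac q2+(1-\frac q2)kB$. Summing gives
$$C_qk^{1-q/2}\big[(1-2\eta)^q-(C\eta^{1-q})^q\big]\le(1+\eta)\sum_{j>j_0}|\tilde h_{i_j}|^q\Big(\frac q2+\Big(1-\frac q2\Big)kB_j\Big). \tag{15}$$
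Let $a_j=|\tilde h_{i_{\max\{j,j_0\}}}|^q$ for $j\le J$, and $a_{J+1}=0$. This sequence is nonincreasing, so summation by parts and (14) give
$$\sum_ja_jkB_j\le(1+\eta)\sum_{j\ge j_0}(a_j-a_{j+1})\,j=(1+\eta)\sum_ja_j\le(1+\eta)\|h\|_q^q .$$
The right side of (15) is therefore at most $(1+\eta)^2\|h\|_q^q$. Taking $\eta$ small proves the claim. ∎

## Appendix D. Proof of Lemma 4

For $\|h\|_1=1$ and $s>0$, put $D_s(h)=D(sh)/s$. By convexity, $D_s(h)$ is nondecreasing in $s$. Define it at $s=0$ and $s=\infty$ by its limits. For every $s\in[0,\infty]$, it is an average of 1-Lipschitz functions of the $(Ah)_i$ that vanish at zero.

Let $Z_s=\sup_{\|h\|_1=1}|D_s(h)-ED_s(h)|$, and let $g\sim\mathcal N(0,I_n)$. Symmetrization and the contraction principle [19, Lemma 6.3 and Theorem 4.12] give, for $t>0$,
$$E\exp(tZ_s)\le E\exp\big(4t\|g\|_\infty/\sqrt m\big)\le2n\exp(8t^2/m).$$
Hence $\Pr(Z_s>z)\le2n\exp(-mz^2/32)$.

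Consider the grid consisting of $\infty$ and the multiples of $1/m$ in $[0,\lceil m^{2/\alpha}\rceil]$. It has polynomially many points, and $n\ge m$. So w.h.p. $Z_s\le C\sqrt\kappa$ at all of them.

By Lemma 1 and $\|h\|_2\le1$, the function $s\mapsto ED_s(h)=\Phi(s\|h\|_2)/s$ has derivative at most $f_0$. To treat the last grid interval, we use
$$\ell(a-v)-\ell(a)\ge|v|-2\min\{|a|,|v|\}-\varepsilon . \tag{16}$$
Since $E|e_1|^{\alpha/2}<\infty$, this gives, for $s\ge1$,
$$ED_\infty(h)-ED_s(h)\le\frac{2E\min\{|e_1|,s|G|\}+\varepsilon}s\le Cs^{-\alpha/2}.$$
Thus $ED_s(h)$ changes by $O(1/m)$ between consecutive grid points. Monotonicity in $s$ extends the bound to all $s$. ∎

## Appendix E. Proof of Lemma 5

We first show that w.h.p., for all $h$,
$$-D(h)\le\bar\lambda\|h\|_q^q,\qquad \bar\lambda=\frac\Omega{c_-k^{1-q/2}}+C\kappa^{1-q/2}. \tag{17}$$
Put $v=Ah$ and $w_i=\min\{|e_i|,|v_i|\}$. By (16) and the definition of $\Omega$,
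$$-D(h)\le2\|w\|_{(1)}-\|v\|_{(1)}+\varepsilon\le\Omega\|v\|_{(2)}^q+\varepsilon . \tag{18}$$

If $\|v\|_{(1)}\le\delta_0\|v\|_{(2)}$, then Lemma 3(i) bounds the right side by $\Omega\|h\|_q^q/(c_-k^{1-q/2})+\varepsilon$.

For the other case, fix $M$ with $\Pr(|e_1|>M)<\delta_0^2/4$. W.h.p. the fraction of indices with $|e_i|>M$ is at most $\delta_0^2/4$. Then
$$\|w\|_{(1)}\le M+\tfrac{\delta_0}2\|v\|_{(2)}\le M+\tfrac12\|v\|_{(1)},$$
and (18) gives $-D(h)\le2M+\varepsilon$.

These two cases prove (17) when $N:=\kappa^{1-q/2}\|h\|_q^q\ge1$. If $N<1$, put $\sigma=\|h\|_2$. Lemmas 1 and 4 and (9) give
$$-D(h)\le CN^{1/(2-q)}\sigma^\theta-c\min\{\sigma^2,\sigma\}\le C'(N+N^{1/q})\le2C'N,$$
where the middle step maximizes over $\sigma$. So (17) holds for all $h$.

Now let $\lambda\ge(1+\delta)\bar\lambda$. Let $h=\hat x-x^o\neq0$, $\sigma=\|h\|_2$, and $S=\operatorname{supp}x^o$. Comparing $\hat x$ with $x^o$ gives
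$$D(h)+\lambda\|h\|_q^q\le2\lambda\|h_S\|_q^q .$$
By (17), $\|h\|_q^q\le2(1+1/\delta)K^{1-q/2}\sigma^q$. Then (9) gives $\|h\|_1\le C\sqrt K\sigma$.

Next compare $\hat x$ with $\hat x-(t/\sigma)h$, where $t$ attains the maximum in (4). The penalty does not increase outside $S$. On $S$, it increases by at most $\lambda K^{1-q/2}t^q$. By Lemma 4,
$$\Phi(\sigma)-\Phi(\sigma-t)\le\lambda K^{1-q/2}t^q+C\nu\sigma .$$
Divide by $t^q$. Lemma 1 gives $t\ge c\sigma$ and $\Lambda(\sigma)\ge c\sigma^{1-q}\min\{\sigma,1\}$, so
$$\Lambda(\sigma)\Big(1-\frac{C\nu}{\min\{\sigma,1\}}\Big)\le\lambda K^{1-q/2}.$$
Since $\nu\to0$, either $\sigma\le C'\nu$ or $\Lambda(\sigma)\le(1+\delta)\lambda K^{1-q/2}$. ∎

## Appendix F. Proof of Lemma 6

The columns on the support of a minimizer are linearly independent. Otherwise the loss would be constant, and the penalty locally strictly concave, along a null direction. Hence $h=\hat x-x^o$ is $2m$-sparse.

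Suppose that $\|h\|_2\le R$. Then $\|Ah\|_{(2)}\le2\|h\|_1\le2\sqrt{2m}\,R$, and (18) gives
$$D(h)\ge-\Omega\,(2\sqrt{2m}\,R)^q-\varepsilon .$$

Let $r=\|w^*\|_{(2)}$. Since $w^*$ is independent of $A$, Lemma 3(ii) provides $h^*$ with $Ah^*=w^*$ and $\lambda\|h^*\|_q^q\le(1-\delta)\Omega r^q$. Also,
$$D(h^*)\le-\|w^*\|_{(1)}+\varepsilon=-\Omega r^q+\varepsilon .$$
Since $K/k\to0$, we have $\lambda\|x^o\|_q^q\le\Omega R^q$ for large $m$. Comparing $\hat x$ with $x^o+h^*$ therefore gives
$$D(h)\le-\delta\Omega r^q+\Omega R^q+\varepsilon .$$

The two bounds on $D(h)$ imply $\delta r^q\le C(\sqrt m\,R)^q+2\varepsilon/\Omega$. This inequality involves neither $x^o$ nor $\lambda$. By Lemma 2, it fails w.h.p. ∎

## Appendix G. Proof of Lemma 7

Let $h=\hat x-x^o$ and $\sigma=\|h\|_2$. We may assume $\sigma\le\sigma_0$. Put
$$Q=\frac{\|\hat x\|_q^q}{K^{1-q/2}\sigma_0^q},\qquad t_j=\sqrt K\,\hat x_j\quad(j\in S=\operatorname{supp}x^o).$$
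Then $\sigma^2\ge K^{-1}\sum_{j\in S}(\sigma_0-t_j)^2$. By (4) and Lemma 1,
$$\Phi(|\sigma_0-t|)\ge\Phi(\sigma_0)-\Lambda(\sigma_0)|t|^q\quad\text{for every real }t .$$
Concavity of $\Phi(\sqrt\cdot\,)$ now gives
$$\Phi(\sigma)\ge\frac1K\sum_{j\in S}\Phi(|\sigma_0-t_j|)\ge\Phi(\sigma_0)-\Lambda(\sigma_0)\sigma_0^q\,Q . \tag{19}$$

Since $\|\hat x\|_2\le2\sigma_0$, (9) gives $\|\hat x\|_1\le2\sqrt K\sigma_0(1+Q)$. Comparing $\hat x$ with the zero vector and using Lemma 4, we obtain
$$\Phi(\sigma)+\lambda K^{1-q/2}\sigma_0^q\,Q\le\Phi(\sigma_0)+C\nu\sigma_0(1+Q).$$
Together with (19), the assumption on $\lambda$, and Lemma 1(ii), this yields
$$\delta\,\Phi(\sigma_0)\,Q\le C\nu\sigma_0(1+Q).$$

We have $\nu\sigma_0/\Phi(\sigma_0)\le C\nu/\min\{\sigma_0,1\}$. So $Q\le\delta/2$ once $\sigma_0/\nu$ and $m$ are large enough. By (19) and Lemma 1(ii), $\Phi(\sigma)\ge(1-\delta)\Phi(\sigma_0)$. Convexity gives $\Phi(\sigma)\le(\sigma/\sigma_0)\Phi(\sigma_0)$, and hence $\sigma\ge(1-\delta)\sigma_0$. ∎

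## Appendix H. Proof of Theorem 1

Let $\alpha\ge\theta$. Then $\Omega=O_P(1)$ and $1/k\le2\kappa$. So Lemma 5 applies with some $\lambda=O_P(\kappa^{1-q/2})$, for which $\lambda K^{1-q/2}=O_P(\nu^{2-q})$. Lemma 1(iii) gives (i).

Let $\alpha<\theta$, and put $u=\Omega(K/k)^{1-q/2}/C_q$. This is the argument of $\tau$ in (6). By Lemma 2, $u\asymp_P\zeta^{1-q/2}$, and $\Omega$ grows as a positive power of $m$. Since $k\kappa=O(\log m)$, we have
$$\kappa^{1-q/2}=o_P(\Omega k^{q/2-1}),\qquad \nu=o_P(\tau(u)).$$
Lemma 5 with $\lambda=(1+2\delta)\Omega/(c_-k^{1-q/2})$ then gives, w.h.p.,
$$\overline{\mathcal E}\le\tau\Big((1+\delta)(1+2\delta)\frac{C_q}{c_-}\,u\Big). \tag{20}$$

For the lower bound, put
$$\lambda_1=\frac{(1-\delta)\Omega}{c_+k^{1-q/2}},\qquad \sigma_1=\tau\Big(\frac{1-\delta}{1+\delta}\,\frac{C_q}{c_+}\,u\Big).$$
By Lemmas 1 and 2, $\sigma_1=O_P(1+\Omega^{1/(1-q)})=O_P(m^{1/\alpha-1/\theta})$. Since $\theta<1$, there is a deterministic $R=o(m^{1/\alpha-1})$ with $\sigma_1\le R$ w.h.p.

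Take any flat signal with norm $\sigma_0\in[C\nu,\sigma_1]$. Lemma 6 covers every $\lambda\le\lambda_1$, and Lemma 7 covers every $\lambda\ge\lambda_1$. So w.h.p. all minimizers, for all $\mu$, have error at least $(1-\delta)\sigma_0$. Choosing $\sigma_0=\sigma_1$ gives
$$\underline{\mathcal E}\ge(1-\delta)\sigma_1 . \tag{21}$$

By (20), (21) and Lemma 1(iii),
$$\mathcal E\asymp_P\tau(u)\asymp_P\max\{\zeta^{1/2},\zeta^{1/\theta}\}.$$
If $\zeta\to\infty$, the choice $\sigma_0=1$ is allowed w.h.p. for every fixed $\delta$. This completes (ii).

If $n/m\to\infty$, we may take $c_\pm$ arbitrarily close to $C_q$ and $\delta$ arbitrarily small. Then (20), (21) and the bound on $\tau(au)$ give (6). If also $\zeta\to0$, Lemma 1(iii) yields
$$\mathcal E^2=(1+o_P(1))\,\frac{2KL}{m^2}\Big(\frac{q\,\Xi(e)}{2f_0}\Big)^{2/(2-q)},$$
and (7) follows from Lemma 2. ∎
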